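\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.} }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$}

\begin{document}

\title{Analytic nonlinear model with missing responses:\\ inference without positivity or identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correctly specified nonlinear regression with responses missing at random is considered. The regression function is real analytic near a compact set of covariates and parameters. The parameter may be unidentified, the information matrix singular and the selection probability zero on a large set. It is proved that, on every design, such a model lies within any prescribed angle of a linear model whose dimension depends neither on the design nor on the sample size. For centred errors of bounded variance, the expected total squared error of the least squares (LS) fit is therefore bounded by a constant, as in linear regression. The same holds for least absolute deviations (LAD) under a median condition, without moments. If the covariates have a bounded density on a convex body and the response rate is at least $\rho>0$, the mean response is estimated at the rate $n^{-1/2}$ uniformly, and the order in $\rho$ of the best constant is determined. Under further moment conditions, the empirical likelihood on reconstituted responses satisfies Wilks' theorem uniformly, at any rate slightly slower than $n^{-1/2}$. For regular, asymptotically normal estimators this loss cannot in general be avoided.

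\smallskip\noindent
{\it keywords:} nonlinear model; response missing at random; positivity; singular model; leverage; empirical likelihood.
\end{abstract}

\section{Introduction}

When responses are missing, some types of unit may almost never answer. The mean response can then be reached only by extrapolating a model, and in pharmacology or physics this model is usually nonlinear. One would like to know how far a nonlinear model can replace the absent respondents.

For linear models, empirical likelihood (EL) inference with missing responses is developed by Wang and Rao \cite{WR} and Xue \cite{Xue}. Ciuperca \cite{Ciu} treats the model $Y=f(X,\beta)+\varepsilon$ by the LS and LAD methods and proves Wilks' theorem for the mean of reconstituted responses. That paper assumes a positive and smooth selection probability, an identifiable parameter and an invertible information matrix. M\"uller \cite{Mul} obtains efficient imputation estimators, also at a regular parameter value. Such results give nothing uniform near singular parameter values, which exist in both of the nonlinear examples of \cite{Ciu}.

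The difficulty is that nonresponse can leave an arbitrary design. In a linear model with $d$ parameters this is harmless for the fitted values. The hat matrix has trace at most $d$, so their expected total squared error is at most $d\sigma^2$ on every design. To our knowledge, no such statement was available for general nonlinear models. The classical theory imposes separation or entropy conditions on the design at hand (Wu \cite{Wu}, Pollard and Radchenko \cite{PR}). Covering arguments that ignore the design give a bound of order $d\log n$ for sub-Gaussian errors (see \cite{vdG}). Singular models are studied for a fixed sampling law by Liu and Shao \cite{LS} and Watanabe \cite{Wat}, and the latter already exploits the finite generation of analytic ideals. Uniform inference is obtained by Andrews and Cheng \cite{AC} for a particular form of identification failure. Kalavasis, Zadik and Zampetakis \cite{KZZ} use anticoncentration to extrapolate polynomial models without bounded density ratios.

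In this paper we assume that $f$ is real analytic near a compact set of covariates and parameters. This is stronger than the two derivatives required in \cite{Ciu}, but it holds in the examples of that paper. Our main result, Theorem \ref{T1}, is that such a model has bounded total leverage and is almost a linear model of bounded dimension, uniformly over all designs. It rests on a version of R\"uckert's basis theorem in which both the number of generators and the size of the coefficients are controlled. The analogue of the bound $d\sigma^2$ follows for LS and LAD.

For covariates with a bounded density on a convex body, we deduce that a positive overall response rate suffices for uniform root-$n$ estimation of the mean response, and we find the order of the best constant in terms of this rate. For median regression we also obtain intervals of length $n^{-1/2}$ that are valid for every $n$. Normal approximation behaves differently. At an unidentified point of the two-compartment model of \cite{Ciu}, a regular asymptotically normal estimator with rate $n^{-1/2}$ can exist only if the inverse selection probability is integrable. All results require the model to be correct, and the proofs do not give numerical values for the constants.

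Section 2 contains the model and the assumptions. Section 3 gives the results that hold for every design, and Section 4 applies them to the mean response. Wilks' theorem for reconstituted responses is in Section 5. Section 6 returns to the two models of \cite{Ciu}. The proofs are collected in Section 7.

\section{Notations and model}

Let $(X_i,\varepsilon_i,\delta_i)$ be independent copies of $(X,\varepsilon,\delta)$ and
\begin{equation}
Y_i=f(X_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
Here $X\in\Upsilon\subset\R^p$ and $\beta^0\in\Gamma\subset\R^d$, and both sets are compact. We observe $X_i$ and $\delta_i\in\{0,1\}$, and we observe $Y_i$ when $\delta_i=1$. The response is missing at random: $\delta$ and $Y$ are independent given $X$. The selection probability is $\pi(x)=\PP[\delta=1|X=x]\ge0$.

Write $f_\beta=f(\cdot,\beta)$ and $M=\sup_{\Upsilon\times\Gamma}|f|$. The errors satisfy one of the following two conditions.

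\smallskip\noindent
{\bf (H1)} $\E[\varepsilon|X]=0$ and $\E[\varepsilon^2|X]\le\sigma^2$.

\noindent
{\bf (H1bis)} $\PP[\varepsilon>0|X]=\PP[\varepsilon<0|X]=1/2$ and, for some $\kappa>0$, both $\PP[0<\varepsilon<t|X]$ and $\PP[-t<\varepsilon<0|X]$ are at least $\kappa t$ for $0<t\le 2M$.

\smallskip\noindent
Normal, Laplace and Cauchy errors satisfy (H1bis). On the regression function we assume:

\smallskip\noindent
{\bf (H2)} $f$ is real analytic in a neighborhood of $\Upsilon\times\Gamma$.

\smallskip\noindent
The next two conditions are used only from Section 4 on.

\smallskip\noindent
{\bf (H3)} $\Upsilon$ is convex with nonempty interior. The law of $X$ has a density, bounded by a constant $b>1$, with respect to the uniform probability $\lambda$ on $\Upsilon$.

\noindent
{\bf (H4)} $\PP[\delta=1]\ge\rho>0$.

\smallskip
The target is $\theta^0=\E[f(X,\beta^0)]$. It is the mean response under (H1), and the mean of the conditional median under (H1bis). Let $\hat\beta_{LS}$ and $\hat\beta_{LAD}$ be any measurable minimizers over $\Gamma$ of
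\[
Q_n(\beta)=\sum_{i=1}^n\delta_i[Y_i-f_\beta(X_i)]^2
\qquad\text{and}\qquad
\sum_{i=1}^n\delta_i|Y_i-f_\beta(X_i)| .
\]
We estimate $\theta^0$ by $\theta_n(\hat\beta)$, where $\theta_n(\beta)=n^{-1}\sum_{i=1}^nf_\beta(X_i)$.

A {\it secant} is a member of $\cS=\{f_\beta-f_{\beta'}:\beta,\beta'\in\Gamma\}$. We exclude the trivial case in which all secants vanish on $\Upsilon$. Put
\[
\|g\|_\infty=\sup_\Upsilon|g|,\qquad \|g\|_n^2=\sum_{i=1}^n\delta_i\,g(X_i)^2 .
\]
Note that the last sum is not divided by $n$. The Euclidean norm is $\|\cdot\|$, and $0/0=0$.

\section{Properties valid for every design}

In this section all constants depend only on $(f,\Upsilon,\Gamma)$. The first lemma says that, in any weighted design, a bounded number of points control all the others.

\begin{lemma}\label{L1}
Under (H2), there are $N$ and $C_1\ge1$ with the following property. For all $m$, all $x_1,\dots,x_m\in\Upsilon$ and all $w_1,\dots,w_m\ge0$, some set $S$ of at most $N$ indices satisfies
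\[
\max_{i\le m}w_i|g(x_i)|\le C_1\max_{s\in S}w_s|g(x_s)|\qquad\text{for all }g\in\cS .
\]
\end{lemma}

Given $x_1,\dots,x_m$, let $v(g)=(g(x_i))_{i\le m}$ and define the leverages
\[
h_i=\sup_{g\in\cS}\ g(x_i)^2/\|v(g)\|^2 .
\]
For a linear model in which $\Gamma$ has interior points, these are the diagonal entries of the hat matrix.

\begin{theorem}\label{T1}
Under (H2), there are $C,c>0$ such that, for all $m$ and all $x_1,\dots,x_m\in\Upsilon$:

(i) $\sum_{i=1}^m h_i\le C$;

(ii) $\R^m$ has an orthonormal basis $(\xi_j)$ such that
\[
|\langle v(g),\xi_j\rangle|\le C\exp\big(-c\,j^{1/(2d)}\big)\,\|v(g)\|
\qquad\text{for all } g\in\cS,\ j\le m .
\]
\end{theorem}

Thus all secants lie within an angle $\eta$ of one linear space of dimension $O(\log^{2d}(1/\eta))$. The sum in (i) is the total sensitivity of Langberg and Schulman \cite{LaS}. Varadarajan and Xiao \cite{VX} bound such sums, with a factor $\log m$, from unweighted inequalities like that of Lemma \ref{L1}. The weights allow us to remove this factor.

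For the LAD method, consider the statistic
\begin{equation}
T_n(\beta)=\sup_{g\in\cS}\frac{1}{\|g\|_n}\Big|\sum_{i=1}^n\delta_i\sign(Y_i-f_\beta(X_i))\,g(X_i)\Big| .
\end{equation}
Its square is the quadratic approximation of the EL statistic used in \cite{Ciu}, with secants in place of tangent directions. Under (H1bis), the signs at $\beta^0$ are independent and fair given the design $\mathcal D=(X_i,\delta_i)_{i\le n}$. The conditional $(1-\alpha)$ quantile $t_\alpha$ of $T_n(\beta^0)$ is therefore known, as in Chernozhukov, Hansen and Jansson \cite{CHJ}. Hence
\[
CR=\{\beta\in\Gamma:\ T_n(\beta)\le t_\alpha\}
\]
contains $\beta^0$ with conditional probability at least $1-\alpha$. What is new is the bound on its size.

\begin{theorem}\label{T2}
Under (H2), there is $D=D(f,\Upsilon,\Gamma)$ such that the following holds for all $n$, all $\beta^0\in\Gamma$ and every design $\mathcal D$.

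(i) Under (H1),
\[
\E\big[\|f_{\hat\beta_{LS}}-f_{\beta^0}\|_n^2\,\big|\,\mathcal D\big]\le D\sigma^2,\qquad
\E\big[Q_n(\beta^0)-Q_n(\hat\beta_{LS})\,\big|\,\mathcal D\big]\le D\sigma^2 .
\]

(ii) Under (H1bis), with $\sup\emptyset=0$,
\[
\E\big[\|f_{\hat\beta_{LAD}}-f_{\beta^0}\|_n^2\,\big|\,\mathcal D\big]\le \frac{D}{\kappa^2},\qquad
\E\Big[\sup_{\beta\in CR}\|f_\beta-f_{\beta^0}\|_n^2\,\Big|\,\mathcal D\Big]\le \frac{D\log(2/\alpha)}{\kappa^2}.
\]
\end{theorem}

The proof of (i) uses only that the errors are centred and uncorrelated, with variances at most $\sigma^2$. To express what the theorem gives for the mean, we use a local version of the modulus of Donoho and Liu \cite{DL}:
\[
\omega_n(t)=\max\{|\theta_n(\beta)-\theta_n(\beta^0)|:\ \beta\in\Gamma,\ \|f_\beta-f_{\beta^0}\|_n\le t\}.
\]

\begin{corollary}\label{C1}
Assume (H2), let $t>0$ and condition on any design.

(i) Under (H1), $|\theta_n(\hat\beta_{LS})-\theta_n(\beta^0)|\le\omega_n(t\sigma)$ with probability at least $1-D/t^2$. Under (H1bis), the set $\theta_n(CR)$ has diameter at most $2\omega_n(t/\kappa)$ with probability at least $1-D\log(2/\alpha)/t^2$.

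(ii) Let the errors be ${\cal N}(0,\sigma^2)$. An interval that covers $\theta_n(\beta)$ with probability at least $1-\alpha$ under each $\beta\in\Gamma$ has, under $\beta^0$, length at least $\omega_n(\sigma)$ with probability at least $0.6-2\alpha$.
\end{corollary}

The upper and lower bounds thus agree at every parameter value and for every pattern of nonresponse, up to a factor in the argument of $\omega_n$ that depends neither on these nor on $n$.

\begin{remark}\rm
Theorem \ref{T2} is false for $C^\infty$ models, even with $\Upsilon=\Gamma=[0,1]$. For $k\ge1$ and $s\in\{-1,1\}^k$, take a polynomial $P_{k,s}$ with $P_{k,s}(j/k)=s_j$. Take also smooth bumps $\varphi_{k,s}$ with disjoint supports in $\Gamma$, each reaching the value $1$. If $c_k\in(0,1]$ decreases fast enough, $f(x,\beta)=\sum_{k,s} c_k\varphi_{k,s}(\beta)P_{k,s}(x)$ is $C^\infty$. Place $\lceil c_k^{-2}\rceil$ respondents at each point $j/k$, with ${\cal N}(0,1)$ errors. By Assouad's lemma, the maximal risk of any estimator for the loss $\|\cdot\|_n^2$ is at least a constant times $k$.
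\end{remark}

\section{Mean response without positivity}

We now pass from the respondents to the whole of $\Upsilon$. For $0<a\le1$, define the Remez function of the model by
\[
R(a)=\sup\Big\{\frac{\|g\|_\infty}{\sup_A|g|}:\ g\in\cS,\ A\subset\Upsilon,\ \lambda(A)\ge a\Big\}\ \ge 1.
\]
Let $\cG$ be the closure in $C(\Upsilon)$ of $\{g/\|g\|_\infty: g\in\cS,\ \|g\|_\infty>0\}$. The next lemma is of a known type (see \cite{RY,Bru}). We prove it in the form that we need.

\begin{lemma}\label{L2}
Assume (H2) and (H3).

(i) $\cG$ is compact and its members are analytic near $\Upsilon$. The largest order $\nu\ge0$ to which one of them vanishes at a point of $\Upsilon$ is finite.

(ii) For $0<a\le1$, we have $c\,a^{-\nu/p}\le R(a)\le C\,a^{-\nu}$ and $R(a/2)\le C\,R(a)$.
\end{lemma}

\begin{lemma}\label{L3}
Under (H2)--(H4), with probability at least $1-Ce^{-cn\rho}$,
\[
\|g\|_\infty^2\le C\,\frac{R(\rho)^2}{n\rho}\,\|g\|_n^2\qquad\text{for all }g\in\cS .
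\]
The constants depend only on $(f,\Upsilon,\Gamma,b)$.
\end{lemma}

Let $I_n$ be the smallest interval containing $\theta_n(CR)$, enlarged on each side by $M\sqrt{2\log(2/\alpha)/n}$. It is empty if $CR$ is empty. Its construction uses none of $\pi$, $\rho$, $b$, $\kappa$ and $D$. Let $r_n(\rho)$ be the minimax mean squared error for $\theta^0$, over all $\beta^0\in\Gamma$ and all laws satisfying (H1), (H3) and (H4).

\begin{theorem}\label{T3}
Assume (H2)--(H4). The constants below depend only on $(f,\Upsilon,\Gamma,b)$ and on $\sigma>0$ or $\kappa$.

(i) For $\hat\beta=\hat\beta_{LS}$ under (H1), and for $\hat\beta=\hat\beta_{LAD}$ under (H1bis), we have for all $n$ and all $\beta^0\in\Gamma$:
\[
\E\|f_{\hat\beta}-f_{\beta^0}\|_\infty^2+\E[\theta_n(\hat\beta)-\theta^0]^2\le C\,\frac{R(\rho)^2}{n\rho}.
\]

(ii) Under (H1bis), $\PP[\theta^0\in I_n]\ge1-2\alpha$ for all $n$, and the expected squared length of $I_n$ is at most $C\log(2/\alpha)R(\rho)^2/(n\rho)$.

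(iii) The best constant in a root-$n$ bound valid for all $n$ satisfies
\[
c\,\frac{R(\rho)^2}{\rho}\le\sup_{n\ge1}\ n\,r_n(\rho)\le C\,\frac{R(\rho)^2}{\rho},\qquad 0<\rho\le1 .
\]
In particular, for $p=1$ it is of exact order $\rho^{-(2\nu+1)}$.
\end{theorem}

\section{Special case of LS estimator: Wilks' theorem}

The reconstituted responses of \cite{Ciu} use the inverse of a kernel estimator of $\pi$. We replace it by calibration weights, in the manner of Deville and S\"arndal \cite{DS} and of Chan, Yam and Zhang \cite{CYZ}. Let $\mathcal P_K$ be the space of polynomials of degree at most $K=K_n$. Define $\hat w\in\mathcal P_K$ by
\begin{equation}\label{cal}
\sum_{i=1}^n\delta_i\hat w(X_i)P(X_i)=\sum_{i=1}^nP(X_i)\qquad\text{for all }P\in\mathcal P_K ,
\end{equation}
with $\hat w=0$ if this system is singular. Let $w\in\mathcal P_K$ solve the population equations $\E[\delta w(X)P(X)]=\E[P(X)]$. Put
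\begin{gather*}
Y_{n,i}=f(X_i,\hat\beta_{LS})+\delta_i\hat w(X_i)[Y_i-f(X_i,\hat\beta_{LS})],\\
l_{n,Y}(\theta)=-2\sup\Big\{\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iY_{n,i}=\theta\Big\},
\end{gather*}
and $V_n=\Var[f(X,\beta^0)]+\E[\delta w(X)^2\varepsilon^2]$. We add a moment condition.

\smallskip\noindent
{\bf (H5)} $\E[\varepsilon^2|X]\ge\sigma_0^2>0$ and $\E[\varepsilon^4|X]\le\sigma_1^4$.

\begin{theorem}\label{T4}
Assume (H1) and (H2)--(H5) with fixed constants. Let $K_n\to\infty$ with $K_n=o(\log n)$. Then, uniformly in $\beta^0\in\Gamma$ and in the laws satisfying these assumptions:

(i) $l_{n,Y}(\theta^0)$ converges in law to $\chi^2(1)$;

(ii) for $z>0$, the interval $\{\theta:l_{n,Y}(\theta)\le z^2\}$ has length $2z\sqrt{V_n/n}\,(1+o_\PP(1))$, and $V_n\le e^{CK_n}$.

Moreover, for a fixed law with $\E[1/\pi(X)]<\infty$,
\[
V_n\to W=\Var[f(X,\beta^0)]+\E[\varepsilon^2/\pi(X)] .
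\]
\end{theorem}

The limit $W$ is the variance found in \cite{Ciu}. It is obtained here without identifiability and without smoothness of $\pi$. In all cases, given any $a_n\to\infty$, a slowly growing $K_n$ gives length $O_\PP(a_nn^{-1/2})$.

\section{Two applications}

Let $\Upsilon$ be a compact interval in $(0,\infty)$.

\subsection{The two-compartment model}

The simulations of \cite{Ciu} use the function
\[
f(x,\beta)=\frac{\beta_1}{\beta_1-\beta_2}\big(e^{-\beta_2x}-e^{-\beta_1x}\big),
\]
which extends to an entire function. Take $\Gamma=[0,2]\times[1,2]$. When $\beta_1=0$, the parameter $\beta_2$ is not identified.

Each secant vanishes at $x=0$ and solves a monic linear differential equation of order four with constant coefficients and bounded real characteristic roots. These properties pass to $\cG$. By Rolle's theorem, a nonzero solution has at most three real zeros, counted with multiplicity. Hence $\nu\le2$, and Theorem \ref{T3} gives $r_n(\rho)\le C/(n\rho^5)$. The following result is in contrast with this bound.

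\begin{theorem}\label{T5}
In this model, let the errors be ${\cal N}(0,\sigma^2)$ and independent of $X$. Fix $\pi$ and a law of $X$ satisfying (H3). Suppose that an estimator $\tilde\theta_n$ is such that $\sqrt n(\tilde\theta_n-\theta^0)$ converges in law to the same ${\cal N}(0,V)$ under $\beta^0=(t/\sqrt n,\beta_2)$, for all $t\ge0$ and $\beta_2\in[1,2]$. Then $V\ge\sigma^2\E[1/\pi(X)]$.
\end{theorem}

This is an instance of the variance bound for tangent cones \cite[Theorem 25.20]{vdV}. At $\beta_1=0$ the bound equals $W$, so Theorem \ref{T4} attains it when it is finite. When it is infinite, no such estimator exists, although the intervals $I_n$ still have length of order $n^{-1/2}$ under (H4).

\subsection{The ultrasonic response model}

The real data of \cite{Ciu} are fitted by $f(x,\beta)=e^{-\beta_1x}/(\beta_2+\beta_3x)$. Suppose that the denominator is positive on $\Upsilon\times\Gamma$, and that $\Gamma$ has an interior point $(\beta_1,\beta_2,0)$. The information matrix is singular at that point.

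The numerator of a secant solves a differential equation of order four as above, so $\nu\le3$. Fix $x_0\in\Upsilon$ and put $y=x-x_0$. For small $t$,
\[
g_t(x)=\frac{e^{-\beta_1x}}{\beta_2}\Big(\frac{e^{ty}}{1+ty}-\frac{e^{-ty}}{1-ty}\Big)
=-\frac{2t^3}{3\beta_2}\,y^3e^{-\beta_1x}+O(t^5)
\]
is a secant. Hence $\nu=3$. For fixed $\rho$ and large $n$, we can choose $t$ with $\|g_t\|_\infty^2=1/(n\rho^7)$. The two-point argument for Theorem \ref{T3}(iii) then applies to $g_t$, with $A$ an interval containing $x_0$. So $r_n(\rho)$ is of exact order $1/(n\rho^7)$ for all $n\ge n_0(\rho)$.

\section{Appendix: proofs}

The letters $C$ and $c$ stand for positive constants whose values may change from line to line. We use the Weierstrass division theorem, the fact that rings of holomorphic germs are Noetherian (see \cite{GR}), and Krull's intersection theorem. The latter says that $\bigcap_j(I+\mathfrak m^j)=I$ for every ideal $I$ of a Noetherian local ring with maximal ideal $\mathfrak m$.

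Let $\cO_\ell$ be the ring of germs of holomorphic functions at $0\in\C^\ell$, with $\cO_0=\C$. A {\it chart} is a set $\{\Phi(\cdot,t):t\in T\}\subset\cO_\ell^k$, where $T$ is a compact subset of some $\C^q$ and $\Phi$ is holomorphic near $\{0\}\times T$. A set of germs is {\it tame} if it lies in a finite union of charts.

Tameness is preserved by finite unions, sums, products, multiplication by bounded scalars, linear changes of variable, extraction of components, and the inclusion $\cO_{\ell-1}\subset\cO_\ell$. By compactness, the members of a tame set are holomorphic and uniformly bounded on a common polydisc. We write $\C\cF$ for the set of all scalar multiples of members of $\cF$.

The first auxiliary lemma is a device of Denef and van den Dries \cite{DD}.

\begin{lemma}\label{A1}
If $\cF\subset\cO_\ell$ is tame, then $\cF\subset\C\cF'$, where $\cF'$ is a finite union of charts that does not contain the zero germ.
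\end{lemma}

\pf{Lemma \ref{A1}}
By compactness it is enough to treat one chart $F(u,t)=\sum_\alpha a_\alpha(t)u^\alpha$, for $t$ near a point $t_0$. The germs of the $a_\alpha$ at $t_0$ generate an ideal $I$. For some $K$, it is already generated by those with $|\alpha|\le K$. Assign each monomial of degree larger than $K$ to one of its divisors of degree $K+1$. This gives
\[
F=\sum_{|\alpha|\le K}a_\alpha(t)u^\alpha+\sum_{|\gamma|=K+1}u^\gamma F_\gamma(u,t),
\]
where all Taylor coefficients in $u$ of $F_\gamma$ lie in $I$. By Krull's theorem, $F_\gamma$ lies in the ideal generated by $I$ among the germs at $(0,t_0)$. So near $(0,t_0)$,
\[
F=\sum_{|\alpha|\le K}a_\alpha(t)\Phi_\alpha(u,t),\qquad \Phi_\alpha=u^\alpha+O(\|u\|^{K+1}),
\]
with $\Phi_\alpha$ holomorphic. Thus $F(\cdot,t)$ is a multiple of $\sum_\alpha y_\alpha\Phi_\alpha(\cdot,t)$ for some unit vector $y$. These germs form a chart with parameter $(y,t)$. None is zero, since its Taylor polynomial of degree $K$ is $\sum_\alpha y_\alpha u^\alpha$. \fin

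\medskip
The second auxiliary lemma is the uniform basis theorem. Its proof follows R\"uckert's induction, always dividing by the largest element.

\begin{lemma}\label{A2}
For every tame $\cF\subset\cO_\ell^k$, there are an integer $N$ and a tame set $\mathcal Q\subset\cO_\ell$ with the following property. Every finite $E\subset\C\cF$ has a subset $E_0$ of at most $N$ elements such that each $h\in E$ can be written $h=\sum_{e\in E_0}q_{h,e}\,e$ with all $q_{h,e}\in\mathcal Q$.
\end{lemma}

\pf{Lemma \ref{A2}}
Call the statement $P(\ell,k)$. We may assume that $0\in\mathcal Q$ and discard the zero element of $E$. For $P(0,1)$, take an element of $E$ of largest modulus.

Both induction steps use the same reduction. Suppose that we choose a bounded number of elements of $E$, called pivots. Suppose that we subtract from each $h\in E$ a combination of the pivots, with coefficients in a tame set independent of $E$, leaving a residual $h'$. If the conclusion holds for the set of residuals, it holds for $E$. Indeed, express each $h'$ through a bounded number of residuals $e'$, and replace each $e'$ by $e$ minus its combination of pivots. The resulting coefficients are sums of boundedly many products of members of fixed tame sets.

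\smallskip
{\it Step 1: $P(\ell,1)$ and $P(\ell,k-1)$ imply $P(\ell,k)$.} Apply $P(\ell,1)$ to the first components of the elements of $E$. This gives pivots $e$ and residuals $h'=h-\sum_eq_{h,e}e$ whose first component is zero. Each residual has the form $c_0\phi_0-\sum_ec_eq_{h,e}\phi_e$, with scalars $c_0,c_e$ and with $\phi_0,\phi_e\in\cF$. After division by the largest modulus of these scalars, it lies in a tame set independent of $E$. So $P(\ell,k-1)$ applies to the other $k-1$ components.

\smallskip
{\it Step 2: $P(\ell-1,k)$ for all $k$ implies $P(\ell,1)$.} Take $\cF'$ from Lemma \ref{A1}. For a nonzero germ there are linear coordinates $u=(u',u_\ell)$ in which some derivative with respect to $u_\ell$, possibly of order zero, is nonzero at $0$. This persists for nearby members of a chart. After subdividing the charts, we may therefore assume that each chart $(\Phi,T)$ of $\cF'$ has its own coordinates and an integer $k\ge1$ such that $u_\ell\mapsto\Phi(0,u_\ell,t)$ vanishes at $0$ to order at most $k$, for every $t\in T$.

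Let $(\Psi,T')$ be any chart of $\cF'$ and let $(s_0,t_0)\in T'\times T$. Weierstrass division in the germs at $(0,s_0,t_0)$ gives, near that point,
\[
\Psi(u,s)=Q(u,s,t)\,\Phi(u,t)+\sum_{j<k}H_j(u',s,t)\,u_\ell^j ,
\]
with $Q$ and $H_j$ holomorphic. Finitely many compact neighborhoods of such points cover $T'\times T$. Hence every member of $\cF'$ can be divided by every member of the chart $(\Phi,T)$, with the quotient in a fixed tame subset of $\cO_\ell$ and the vector $(H_j)_{j<k}$ in a fixed tame set $\mathcal H\subset\cO_{\ell-1}^k$.

Now write each $h\in E$ as $h=c_h\phi_h$ with $\phi_h\in\cF'$. Take as the only pivot an element $e$ with $|c_e|$ maximal. In the coordinates of a chart containing $\phi_e$, division gives $\phi_h=q_h\phi_e+r_h$. Therefore
\[
h=\frac{c_h}{c_e}\,q_h\,e+c_hr_h .
\]
Since $|c_h/c_e|\le1$, the coefficient of $e$ lies in a fixed tame set. The residuals $c_hr_h$ are polynomials in $u_\ell$ whose coefficient vectors lie in $\C\mathcal H$, so $P(\ell-1,k)$ applies to them. Only finitely many charts occur, so $N$ and $\mathcal Q$ can be chosen independently of $E$. \fin

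\pf{Lemma \ref{L1}}
Put $u=(\beta,\beta')$ and $G(x,u)=f(x,\beta)-f(x,\beta')$. By (H2), $G$ extends holomorphically to a complex neighborhood of $\Upsilon\times\Gamma^2$. For each $u_0\in\Gamma^2$, the germs $G(x,u_0+\cdot)$, $x\in\Upsilon$, form a chart in $\cO_{2d}$. Apply Lemma \ref{A2} to it. There is a polydisc around $u_0$ on which these germs and the members of $\mathcal Q$ are holomorphic and uniformly bounded. Identities between the germs hold throughout this polydisc.

Choose finitely many such polydiscs $\Delta_1,\dots,\Delta_L$ so that the concentric polydiscs of half the radius cover $\Gamma^2$. They do not depend on the points or the weights. For each of them take $E=\{w_iG(x_i,\cdot)\}$, and let $S$ be the union of the $L$ resulting index sets. Its size is bounded by a constant, which we now call $N$, and
\begin{equation}\label{rep}
w_iG(x_i,u)=\sum_{s\in S}q^l_{is}(u)\,w_sG(x_s,u),\qquad u\in\Delta_l,\ i\le m,
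\end{equation}
where $q^l_{is}$ is holomorphic and bounded by $C$ on $\Delta_l$. The lemma follows with $C_1=\max(1,CN)$. \fin

\pf{Theorem \ref{T1}}
All secants vanish at the points with $h_i=0$, so we may assume that every $h_i$ is positive.

(i) Choose a scalar multiple $g_i$ of a secant such that $\|v(g_i)\|=1$ and $g_i(x_i)^2>h_i/2$. Select each index $j$ independently with probability $h_j/(4C_1^2)$. Call $i$ isolated if it is selected and no other selected $j$ has $g_i(x_j)^2/h_j\ge1/(2C_1^2)$. Given that $i$ is selected, the probability that it is not isolated is at most
\[
\sum_j\frac{h_j}{4C_1^2}\cdot\frac{2C_1^2\,g_i(x_j)^2}{h_j}=\frac12 .
\]
Apply Lemma \ref{L1} to the selected points, with $w_j=h_j^{-1/2}$. An isolated $i$ must belong to $S$, since otherwise the lemma applied to $g_i$ would give $g_i(x_i)^2/h_i\le1/2$. So at most $N$ indices are isolated. Taking expectations gives $\sum_ih_i\le8C_1^2N$.

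(ii) Use (\ref{rep}) for all $m$ points, with $w_i=h_i^{-1/2}$. Let $z$ be the coordinate that maps $\Delta_l$ onto the unit polydisc, and write $q^l_{is}=\sum_\alpha q^l_{is\alpha}z^\alpha$. Cauchy's inequalities give $|q^l_{is\alpha}|\le C$. By (i), the vectors
\[
y^{ls\alpha}=\big(h_i^{1/2}\operatorname{Re}q^l_{is\alpha}\big)_{i\le m}
\]
have norm at most $C$. Each secant is $g=G(\cdot,u)$ where, for some $l$, the coordinate $z$ of $u$ is real and $\max_j|z_j|\le1/2$. Taking real parts in (\ref{rep}),
\[
v(g)=\sum_{s\in S}\frac{g(x_s)}{h_s^{1/2}}\sum_\alpha z^\alpha\,y^{ls\alpha},
\qquad\text{where}\quad \frac{|g(x_s)|}{h_s^{1/2}}\le\|v(g)\| .
\]
Let $\mathcal L_K$ be the span of all $y^{ls\alpha}$ with $l\le L$, $s\in S$ and $|\alpha|<K$. These spaces increase with $K\ge0$, their dimension is at most $LNK^{2d}$, and
\[
\operatorname{dist}(v(g),\mathcal L_K)\le C\|v(g)\|\sum_{|\alpha|\ge K}2^{-|\alpha|}\le C(2/3)^K\|v(g)\| .
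\]
Take an orthonormal basis adapted to these nested spaces. Then $\xi_j$ is orthogonal to $\mathcal L_K$ whenever $LNK^{2d}<j$. The largest such $K$ gives the claim. \fin

\pf{Theorem \ref{T2}}
We condition on $\mathcal D$ and index all vectors by the respondents. Since responses are missing at random, the errors remain independent, each with its conditional law given $X_i$. For a vector $y$, put $Z(y)=\sup_{g\in\cS}|\langle y,v(g)\rangle|/\|v(g)\|$. By Theorem \ref{T1}(ii),
\begin{equation}\label{Z}
Z(y)\le\sum_j\gamma_j|\langle y,\xi_j\rangle|,\qquad \gamma_j\ge0,\quad \sum_j\gamma_j\le C .
\end{equation}

(i) We have $\E\langle\varepsilon,\xi_j\rangle^2\le\sigma^2$, so Minkowski's inequality gives $\E Z(\varepsilon)^2\le C\sigma^2$. With $v=v(f_{\hat\beta_{LS}}-f_{\beta^0})$,
\[
0\le Q_n(\beta^0)-Q_n(\hat\beta_{LS})=2\langle\varepsilon,v\rangle-\|v\|^2\le2Z(\varepsilon)\|v\|-\|v\|^2\le Z(\varepsilon)^2 .
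\]
In particular $\|v\|\le2Z(\varepsilon)$. Both bounds follow.

(ii) Let $Z=Z(\sign\varepsilon)=T_n(\beta^0)$. By (\ref{Z}) and Khintchine's inequality, $(\E Z^q)^{1/q}\le C\sqrt q$ for $q\ge2$. Markov's inequality with $q=2+\log(1/\alpha)$ gives $t_\alpha^2\le C\log(2/\alpha)$.

Put $\psi_i(t)=|\varepsilon_i-t|-|\varepsilon_i|+t\sign\varepsilon_i$. This function is convex, $2$-Lipschitz and zero at $0$. For $0\le t\le2M$, (H1bis) gives
\[
\E\psi_i(t)=2\int_0^t\PP[0<\varepsilon_i<s]\,ds\ge\kappa t^2 ,
\]
and likewise for negative $t$. Let $v=v(f_\beta-f_{\beta^0})$. For $\beta=\hat\beta_{LAD}$, minimality gives $\sum_i\psi_i(v_i)\le Z\|v\|$. For $\beta\in CR$, the inequality $\psi_i(t)\le t\sign\varepsilon_i-t\sign(\varepsilon_i-t)$ gives $\sum_i\psi_i(v_i)\le(Z+t_\alpha)\|v\|$.

For $r>0$, let $\mathcal V_r=\{rv(g)/\|v(g)\|:g\in\cS,\ \|v(g)\|\ge r\}$. Its members have coordinates in $[-2M,2M]$. Put
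\[
Z_r=\frac1r\sup_{y\in\mathcal V_r}\Big|\sum_i[\psi_i(y_i)-\E\psi_i(y_i)]\Big| .
\]
The symmetrization and contraction inequalities \cite[Lemma 6.3, Theorem 4.12]{LT} give $\E Z_r^4\le8^4\,\E Z^4\le C$. If $\|v\|\ge r$, convexity gives
\[
\frac{1}{\|v\|}\sum_i\psi_i(v_i)\ge\frac1r\sum_i\psi_i\Big(\frac{rv_i}{\|v\|}\Big)\ge\kappa r-Z_r .
\]
So the probability that some $\beta\in CR$ has $\|v\|\ge r$ is at most
\[
\PP[Z+Z_r+t_\alpha\ge\kappa r]\le(C+t_\alpha)^4/(\kappa r)^4 .
\]
Integration in $r$ bounds the second expectation in (ii) by $2(C+t_\alpha)^2/\kappa^2$. The same argument without $t_\alpha$ bounds the first. \fin

\pf{Corollary \ref{C1}}
Part (i) follows from Theorem \ref{T2} and Markov's inequality. For (ii), let $\beta$ attain $\omega_n(\sigma)$. The total variation distance between the laws under $\beta$ and $\beta^0$ is at most $\PP[|{\cal N}(0,1)|\le1/2]<0.4$. So under $\beta^0$, the interval contains both $\theta_n(\beta)$ and $\theta_n(\beta^0)$ with probability at least $0.6-2\alpha$. \fin

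\pf{Lemma \ref{L2}}
(i) Fix $x_0\in\Upsilon$. Apply Lemma \ref{A1} to the secants, now with $x-x_0$ as the variable and $(\beta,\beta')$ as the parameter. On a small complex polydisc $U$ around $x_0$, each secant is a multiple of a nonzero function $\Phi(\cdot,t)$ from one of finitely many charts. The set $U\cap\Upsilon$ has real interior points, so $\sup_{U\cap\Upsilon}|\Phi(\cdot,t)|$ is positive. It is also continuous in $t$, hence bounded below. Therefore $\sup_U|g|\le C\|g\|_\infty$ for all $g\in\cS$.

By a finite covering, the same bound holds on a convex complex neighborhood of $\Upsilon$. By Montel's theorem, $\cG$ consists of functions holomorphic on this neighborhood, and it is compact for uniform convergence of all derivatives near $\Upsilon$. Its members have norm $1$, so they vanish to finite order at each point. This order is upper semicontinuous on the compact set $\cG\times\Upsilon$, hence bounded.

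(ii) Let $g\in\cG$ vanish to order $\nu$ at $x_0$. Then $|g|\le Ca^{\nu/p}$ on $x_0+a^{1/p}(\Upsilon-x_0)$, a subset of $\Upsilon$ of measure $a$. Approximating $g$ by normalized secants gives the lower bound.

By compactness there are $c_0,r_0>0$ with the following property. For each $(g,x)\in\cG\times\Upsilon$, some directional derivative of $g$ of order $k\le\nu$ has modulus at least $c_0$ on the ball $B(x,r_0)$. We use the sublevel estimate: if $|\phi^{(k)}|\ge c_0$ on an interval and $k\ge1$, then $\{|\phi|\le t\}$ has length at most $C_k(t/c_0)^{1/k}$ (see \cite{CCW}). Fubini's theorem and a finite covering give $\lambda\{|g|\le t\}\le Ct^{1/\nu}$ for $t<c_0$ when $\nu\ge1$. This set is empty when $\nu=0$. Hence $R(a)\le Ca^{-\nu}$.

This argument applies to any analytic family with a compact parameter set. Apply it to $y\mapsto g(x+ry)$ on the unit ball, with $g\in\cS$, $x\in\Upsilon$ and $0\le r\le r_1$, where $r_1$ is small. For each $a_0\in(0,1)$ it gives a constant $C(a_0)$ such that, if $|g|\le t$ on a proportion $a_0$ of $B(x,r)$, then $|g|\le C(a_0)t$ on $B(x,r)$.

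Now let $\lambda(A)=a/2$ and $t=\sup_A|g|$. If $a$ is below a threshold depending on $a_0$, then $A$ fills a proportion less than $a_0$ of every ball of radius at least $r_1$. Around each density point of $A$, take the largest ball of which $A$ fills a proportion at least $a_0$. Vitali's lemma selects disjoint balls $B_j$ among these such that the $5B_j$ cover almost all of $A$. Put $A'=\Upsilon\cap\bigcup_jB_j$. By maximality of the balls and convexity of $\Upsilon$,
\[
\operatorname{vol}(A)\le5^pa_0\sum_j\operatorname{vol}(B_j)\le Ca_0\operatorname{vol}(A') .
\]
Fix $a_0$ with $Ca_0\le1/2$. Then $\lambda(A')\ge a$ and $|g|\le C(a_0)t$ on $A'$. This proves $R(a/2)\le CR(a)$ for small $a$. For the other values of $a$, it follows from $R\ge1$ and the upper bound on $R$. \fin

\pf{Lemma \ref{L3}}
We may assume $n\rho\ge32N$, by enlarging $C$. There are at least $n\rho/2$ respondents with probability at least $1-e^{-n\rho/8}$. Given the $\delta_i$, their covariates are independent, with a law $\mu$ whose $\lambda$-density is at most $b/\rho$. Form as many disjoint blocks of $8N$ respondents as possible. For a block $J$, let
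\[
A_J=\Big\{x\in\Upsilon:\ |g(x)|\le C_1\max_{i\in J}|g(X_i)|\ \text{ for all }g\in\cS\Big\}.
\]
By Lemma \ref{L1} with unit weights, among any $8N+1$ points at most $N$ lie outside the set defined in this way by the others. Exchangeability, as in the sampling lemma of \cite{GW}, gives $\E[1-\mu(A_J)]\le1/8$.

So with probability at least $3/4$ we have $\mu(A_J)\ge1/2$, hence $\lambda(A_J)\ge\rho/(2b)$. In that case, by Lemma \ref{L2}(ii),
\[
\|g\|_\infty^2\le C_1^2R(\rho/(2b))^2\max_{i\in J}g(X_i)^2\le CR(\rho)^2\sum_{i\in J}g(X_i)^2
\qquad\text{for all }g\in\cS .
\]
By Hoeffding's inequality, this happens for at least half of the blocks with probability at least $1-e^{-cn\rho}$. Summing over these blocks gives the lemma. \fin

\pf{Theorem \ref{T3}}
(i), (ii) The event of Lemma \ref{L3} depends only on $\mathcal D$. On this event we apply Theorem \ref{T2}. Outside it we use $\|g\|_\infty\le2M$ and $e^{-cn\rho}\le C/(n\rho)$. Moreover, $|\theta_n(\beta)-\theta_n(\beta^0)|\le\|f_\beta-f_{\beta^0}\|_\infty$ and $\E[\theta_n(\beta^0)-\theta^0]^2\le M^2/n$. This proves the bounds on the risk and on the length. The coverage follows from that of $CR$ and from Hoeffding's inequality for $\theta_n(\beta^0)-\theta^0$.

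(iii) The upper bound is in (i). For the lower bound, put $a=\min(2\rho,1)$. Choose a nonzero secant $g=f_\beta-f_{\beta'}$ and a set $A$ with $\lambda(A)=a$ and $\sup_A|g|\le2\|g\|_\infty/R(a)$.

Let $\bar g=g/\|g\|_\infty$, $\bar m=\int\bar g\,d\lambda$ and $\tau=\min(b-1,1/2)/2$. The two densities $1\pm\tau(\bar g-\bar m)$ lie between $1/2$ and $\min(b,3/2)$. Under one of them,
\[
|\E\bar g(X)|=|\bar m|+\tau\int(\bar g-\bar m)^2d\lambda\ge\tau\int\bar g^2d\lambda\ge c ,
\]
where the last step uses the compactness of $\cG$. Take this density, ${\cal N}(0,\sigma^2)$ errors and $\pi=1_A$. Then (H1), (H3) and (H4) hold.

The Kullback divergence between the laws of the sample under $\beta$ and $\beta'$ is
\[
\mathrm{KL}=\frac{n\,\E[\pi(X)g(X)^2]}{2\sigma^2}\le\frac{6n\rho\|g\|_\infty^2}{\sigma^2R(a)^2}.
\]
Take $n=\lceil R(a)^2/(\rho\|g\|_\infty^2)\rceil$. Then $\mathrm{KL}\le6(1+4M^2)/\sigma^2$. Le Cam's two-point bound gives
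\[
r_n(\rho)\ge\tfrac1{16}[\E g(X)]^2e^{-\mathrm{KL}}\ge c\|g\|_\infty^2 .
\]
Hence $nr_n(\rho)\ge cR(a)^2/\rho$, and Lemma \ref{L2}(ii) completes the proof. \fin

\pf{Theorem \ref{T4}}
We argue along an arbitrary sequence of admissible laws and parameters. The inequality of Brudnyi and Ganzburg \cite{BG} gives
\[
\|P\|_\infty\le(4p/\lambda(A))^K\sup_A|P|\qquad\text{for }P\in\mathcal P_K,\ A\subset\Upsilon .
\]
So $|P|\ge e^{-CK}\|P\|_\infty$ outside a set of $\lambda$-measure at most $\rho/(2b)$. By (H3) and (H4), it follows that $\|P\|_\infty^2\le e^{CK}\E[\delta P(X)^2]$.

Let $\phi$ be the vector formed by a basis of $\mathcal P_K$ that is orthonormal for $\E[\delta P(X)^2]$. Then $\sup_x\|\phi(x)\|\le e^{CK}=n^{o(1)}$, and
\[
w=\phi^t\,\E\phi(X),\qquad
\hat w=\phi^t\Big[\frac1n\sum_i\delta_i\phi(X_i)\phi(X_i)^t\Big]^{-1}\frac1n\sum_i\phi(X_i).
\]
Hence $\|w\|_\infty\le e^{CK}$, and Chebyshev's inequality gives $\|\hat w-w\|_\infty=O_\PP(n^{-1/2+o(1)})$. Since $\E[\delta w(X)]=1$, we also have
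\[
\sigma_0^2\le\sigma_0^2\,\E[\delta w(X)^2]\le V_n\le e^{CK}.
\]

Let $g=f_{\hat\beta_{LS}}-f_{\beta^0}$. By Theorem \ref{T3}, $\|g\|_\infty=O_\PP(n^{-1/2})$. Write $Y_{n,i}-\theta^0=\zeta_i+\zeta_i'+\zeta_i''$, where
\begin{gather*}
\zeta_i=f_{\beta^0}(X_i)-\theta^0+\delta_iw(X_i)\varepsilon_i,\\
\zeta_i'=\delta_i(\hat w-w)(X_i)\,\varepsilon_i,\qquad
\zeta_i''=[1-\delta_i\hat w(X_i)]\,g(X_i).
\end{gather*}
The $\zeta_i$ are independent and centred, with variance $V_n$ and fourth moment at most $n^{o(1)}$. Conditioning on $\mathcal D$ shows that $\sum_i\zeta_i'$ and $\sum_i(\zeta_i')^2$ are $O_\PP(n^{o(1)})$. The same holds for $\sum_i(\zeta_i'')^2$, by the bounds on $\hat w$ and $g$.

Since $\cG$ is compact, there are $\eta_K\to0$ such that every secant $g$ is within $\eta_K\|g\|_\infty$ of $\mathcal P_K$ in uniform norm. By (\ref{cal}),
\[
\Big|\sum_i\zeta_i''\Big|\le\eta_K\|g\|_\infty\sum_i\big(1+\delta_i|\hat w(X_i)|\big)=o_\PP(\sqrt{nV_n}).
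\]
Put $U_i=(Y_{n,i}-\theta^0)/\sqrt{V_n}$. By Lyapunov's theorem and the bounds above,
\[
\frac1{\sqrt n}\sum_iU_i\overset{\cal L}{\longrightarrow}{\cal N}(0,1),\qquad
\frac1n\sum_iU_i^2\overset{\PP}{\longrightarrow}1,\qquad
\max_i|U_i|=o_\PP(\sqrt n).
\]
The $U_i$ take both signs with probability tending to one, since otherwise $\sum_iU_i^2\le\max_i|U_i|\,|\sum_iU_i|$. Under these conditions, Owen's expansion (\cite{Owe}; \cite[Theorem 2.1]{HMV}) shows that the EL statistic equals $n^{-1}(\sum_iU_i)^2+o_\PP(1)$. The same expansion applies to $U_i-t/\sqrt n$, and gives for each fixed $t$
\[
l_{n,Y}\big(\theta^0+t\sqrt{V_n/n}\big)=\Big(\frac1{\sqrt n}\sum_iU_i-t\Big)^2+o_\PP(1).
\]
This proves (i). Since $l_{n,Y}$ is convex, it also proves (ii).

If $\E[1/\pi(X)]<\infty$, then $w$ is the orthogonal projection of $1/\pi$ on $\mathcal P_K$ in $L^2(\pi\,d\PP_X)$. Polynomials are dense in this space and $\E[\varepsilon^2|X]$ is bounded. Hence $V_n\to W$. \fin

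\pf{Theorem \ref{T5}}
For $s\in[1,2]$, let $\varphi_s(x)=(1-e^{-sx})/s$. Under $\beta^0=(t/\sqrt n,s)$ we have $\sqrt nf_{\beta^0}\to t\varphi_s$ uniformly, so $\sqrt n\,\theta^0\to t\,\E\varphi_s(X)$. The log-likelihood ratio with respect to $\beta_1=0$ is
\[
t\Lambda_n(\varphi_s)-\frac{t^2}{2\sigma^2}\E[\delta\varphi_s(X)^2]+o_\PP(1),\qquad
\Lambda_n(\varphi)=\frac1{\sigma^2\sqrt n}\sum_i\delta_iY_i\varphi(X_i).
\]
Fix finitely many values of $s$. Under $\beta_1=0$ and along a subsequence, $\sqrt n\,\tilde\theta_n$ and the $\Lambda_n(\varphi_s)$ converge jointly in law to some $U$ and $\Lambda_s$. Le Cam's third lemma gives
\[
\E\big[U\exp(t\Lambda_s-t^2\Var[\Lambda_s]/2)\big]=t\,\E\varphi_s(X),\qquad t\ge0 .
\]
Differentiating at $t=0$ gives $\E[U\Lambda_s]=\E\varphi_s(X)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sigma^2[\E\varphi(X)]^2\le V\,\E[\pi(X)\varphi(X)^2]
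\end{equation}
for every $\varphi$ in the span of the $\varphi_s$.

This span is dense in $L^2(\PP_X)$. Indeed, if $h$ is orthogonal to it, the Laplace transform of $h\,d\PP_X$ is constant. This measure is then carried by $\{0\}$, so it is zero. Hence (\ref{cs}) holds for $\varphi=1/(\pi+\eta)$ with $\eta>0$. For this function $\pi\varphi^2\le\varphi$, so $\sigma^2\E[1/(\pi(X)+\eta)]\le V$. Letting $\eta\to0$ ends the proof. \fin

\end{document}
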